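# Shallow ReLU Networks on Sequentially Separable Data: Width, Margin and Approximate Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a ReLU network with one hidden layer must be to fit $Q$ sequentially linearly separable classes. Two hidden layers of $Q-1$ neurons always attain zero loss. With one hidden layer, $(i)$ zero loss on $N$ points in general position in $\mathbb R^M$ can require width of order $N/M$, as it does for arbitrary labels, and $(ii)$ for margin $\gamma\to0$ and width $(\log\frac1\gamma)^a$, the worst-case mean square loss converges to a step function of $a$. The steps can occur only at even integers, and the values are errors of best polynomial approximation on the Boolean cube. In particular, the width needed for small loss has exact order $(\log\frac1\gamma)^{2\lfloor (Q-1)/2\rfloor}$.

## 1 Introduction

Structure in a data set can allow a small neural network to fit arbitrarily many samples. Chen and Ewald (2025) identified one such structure. Their data is *sequentially linearly separable*: a hyperplane cuts off the first class, a second hyperplane cuts off the next class from what remains, and so on. They construct a zero loss network with one hidden layer for each of the $Q$ classes, whose size does not depend on the number $N$ of samples.

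In this work, we ask how much of that depth is necessary, and what it costs to give it up. An elementary construction shows that two hidden layers suffice. With a single hidden layer there is an obstacle: each hyperplane may cut through the earlier classes, and there is no preceding layer to collapse them. For exact interpolation, this can remove the whole benefit of the structure.

**Theorem** (Propositions 7 and 8, informal). *Two hidden layers of width $Q-1$ interpolate any sequentially linearly separable data. With one hidden layer, three such classes in general position in $\mathbb R^M$ can require width of order $N/M$. This order suffices for arbitrary labels.*

For small but positive loss, the relevant quantity is the margin $\gamma$ of the hyperplanes. The label of a point is a function $\varphi$ of $Q-1$ signs, which record on which side of each hyperplane the point lies. Let $E_D$ be the squared error of the best uniform approximation of $\varphi$ by a polynomial of degree at most $D$ in these signs. Our main result converts width into degree.

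**Theorem** (Theorem 9, informal). *Let $D$ be odd. Suppose that $\gamma\to0$ and that the width $W$ satisfies*
$$\left(\log\tfrac1\gamma\right)^{D-1}\ll W\ll\left(\log\tfrac1\gamma\right)^{D+1}.$$
*Then the least mean square loss of a network with one hidden layer, on the worst data set with margin $\gamma$, converges to $E_D$. No bound is imposed on the weights.*

For example, with three classes and one-hot labels, the worst-case loss tends to $1/8$ for $1\ll W\ll\log^2\frac1\gamma$, and to $0$ for $W\gg\log^2\frac1\gamma$. Four classes need the same order of width for small loss, while five need $\log^4\frac1\gamma$.

The idea of the proof is as follows. The distance from a point to each hyperplane ranges over $n=\log\frac1\gamma$ scales. The sign of a neuron's input can depend on $p$ of its terms, counting the bias, only when these terms have roughly the same size. This happens for a fraction of order $n^{-(p-1)}$ of all combinations of scales. Since the sign function is odd, only odd $p$ contribute to its polynomial expansion, which explains the even exponents. Conversely, averaging neurons over all scales reproduces a product of signs exactly.

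### 1.1 Related Work

We mention the results closest to ours.

**Explicit constructions for structured data.** Besides the deep construction above, Chen and Ewald (2023) bound the cost of a shallow network in terms of the spread of the classes, and Ewald (2025) interpolates concentric data with two hidden layers. These works do not give lower bounds on the width. The function $\varphi$ is a decision list in the sense of Rivest (1987).

**Memorization.** Baum (1988) and Bubeck et al. (2020) show that $O(N/M)$ neurons fit arbitrary labels on points in general position. The matching lower bound counts parameters against labelings. That count is not available here, because our labelings are described by a few hyperplanes.

**Depth separation.** One hidden layer cannot represent $\max(0,x_1,x_2)$ (Mukherjee and Basu, 2017). For sigmoidal activations, it cannot approximate all two-hidden-layer networks uniformly on the plane (van Nuland, 2024). Exponential mean square separations in high dimension are due to Eldan and Shamir (2016), Daniely (2017) and, for compact support and unrestricted weights, Safran (2026). We obtain matching bounds and the exact limiting error in fixed dimension. Our lower bound also improves the parameters in the case of one versus two hidden layers of Safran's theorem (Section 6.2).

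**Methods.** Approximate degree was studied by Nisan and Szegedy (1994). Transferring degree bounds to stronger models is a familiar theme, as in Sherstov (2011). Our random scales play the role that random restrictions play for threshold circuits (Kane and Williams, 2016). The sampling step in our upper bound is Maurey's argument, as used by Barron (1993).

### 1.2 Outline of Paper

Section 2 fixes notation, and Section 3 contains the key lemmas. Section 4 treats zero loss, and Section 5 proves the main theorem. Section 6 gives consequences for many classes and for high dimension. Proposition 8 is proved in Section 7, and a volume estimate in Appendix A.

## 2 Setting and Notation

Let $\sigma(t)=\max(t,0)$. A *shallow network of width $W$* is a function
$$f(x)=c_0+\sum_{i=1}^W c_i\,\sigma(\ell_i(x)),$$
where the $\ell_i$ are arbitrary affine functions and the $c_i$ are arbitrary vectors. We set $\operatorname{sgn}0=0$. For $t=0$ and for $|t|\ge\eta$,
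$$\operatorname{sgn}t=\frac{\sigma(t+\eta)-\sigma(t-\eta)}{\eta}-1. \tag{1}$$
Thus, on a finite set, the sign of an affine function costs two neurons.

The training data $\mathcal X_0=\bigcup_{j=1}^Q\mathcal X_{0,j}$ is a list of $N$ points of $\mathbb R^M$, with repetitions allowed. The classes have linearly independent labels $y_j\in\mathbb R^Q$, and $3\le Q\le M$. The cost is
$$\mathcal C[f]=\frac1N\sum_{j=1}^Q\sum_{x\in\mathcal X_{0,j}}|f(x)-y_j|^2 .$$

**Definition 1.** The data is *sequentially linearly separable with margin $\gamma\in(0,\frac12]$* if there are affine functions $h_1,\dots,h_{Q-1}$ such that
$$|h_j|\le1\text{ on }\mathcal X_0,\qquad h_j\ge\gamma\text{ on }\mathcal X_{0,j},\qquad h_j\le-\gamma\text{ on }\bigcup_{j'>j}\mathcal X_{0,j'}.$$

**Remark 2.** Chen and Ewald (2025) use $Q$ hyperplanes. They also ask for a point $p_j$ on the $j$-th one, which each later hyperplane separates from its own class. For $Q\le M$ this is automatic. Choose any $h_Q$ that is positive on $\mathcal X_{0,Q}$, and perturb $h_1,\dots,h_Q$ so that their gradients are independent. Then solve $h_j(p_j)=0$ and $h_{j'}(p_j)=-1$ for $j'>j$. Hence, once the classes are ordered, their condition is equivalent to Definition 1 for some $\gamma$.

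We write $k=Q-1$ and $n=\log\frac1\gamma$. For $s\in\{\pm1\}^k$, let $\varphi(s)=y_j$ if $j$ is the first index with $s_j=1$, and let $\varphi(s)=y_Q$ if there is none. Define
$$E_D=\min_{\deg P\le D}\ \max_{s}|P(s)-\varphi(s)|^2,$$
where $P$ ranges over vector valued polynomials. By the minimax theorem, there is a probability distribution $\pi$ on $\{\pm1\}^k$ such that
$$\sum_s\pi(s)\,|P(s)-\varphi(s)|^2\ge E_D\qquad\text{whenever }\deg P\le D. \tag{2}$$
The definition of $E_D$ and (2) apply to any vector valued function on $\{\pm1\}^k$.

## 3 Neurons, Signs and Scales

Both of our bounds rest on the following estimate, proved in Appendix A. It says that a small term rarely affects the sign of a sum.

**Lemma 3.** *Let $m\ge2$, $\lambda\ge1$, $K\ge1$ and $G=4m+\log K$. Let $Z$ be the set of $(g_2,\dots,g_m,g)\in\mathbb R^m$ such that $0\le g_j\le g$ for all $j$, and*
$$\Big|a_1+\sum_{j=2}^m a_je^{-g_j}\Big|\le Ke^{-g}$$
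*for some $a_1,\dots,a_m\in\{\pm1,\pm\lambda,\pm\lambda^2\}$. Then $Z$ has volume at most $2G^m/m$.*

We first describe a neuron at typical scales. For $u\in\mathbb R^k$ and $s\in\{\pm1\}^k$, put
$$x(s,u)=(s_1e^{-u_1},\dots,s_ke^{-u_k}).$$
Fix $\lambda>1$ and an odd $D$ with $m:=D+1\le k$. Write an affine function on $\mathbb R^k$ as $\ell(x)=\sum_{j=0}^kw_jx_j$, where $x_0=1$.

**Definition 4.** Given $u$, let $t_0=|w_0|$ and $t_j=|w_j|e^{-u_j}$ for $j\ge1$. Let $A\subset\{0,\dots,k\}$ index the $m$ largest of these numbers, with ties broken by index, and let $\ell_A=\sum_{j\in A}w_jx_j$. We call $\ell$ *tame at $u$* if $\operatorname{sgn}\ell(x)=\operatorname{sgn}\ell_A(x)$ whenever
$$|x_j|\in\{e^{-u_j},\lambda e^{-u_j},\lambda^2e^{-u_j}\},\qquad j=1,\dots,k. \tag{3}$$

A ReLU neuron is a step function multiplied by $\ell$, so it still depends on the terms outside $A$. We remove that dependence with dilations. Let $T_0f(x)=f(\lambda x)$. For $j\ge1$, let $T_j$ replace only $x_j$ by $\lambda x_j$. These operators commute, and we set
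$$\mathcal A=\prod_{j=0}^k\left(I-\lambda^{-1}T_j\right).$$

**Lemma 5.** *Let $G=4m+\log(k\lambda^2)$.*

*(a) If every neuron of a shallow network $f$ is tame at $u$, then $s\mapsto\mathcal Af(x(s,u))$ has degree at most $D$.*

*(b) If $u$ is uniform on $[0,n]^k$, then any given $\ell$ fails to be tame at $u$ with probability at most*
$$2(k+1)\binom km\Big(\frac Gn\Big)^m .$$

**Proof.** (a) By linearity, it suffices to consider one neuron. The value $\mathcal Af(x(s,u))$ involves only points satisfying (3), so we may replace $\sigma(\ell)$ by $\ell H$, where $H=\frac12(1+\operatorname{sgn}\ell_A)$. Keep $A$ fixed. We split $\ell H$ into terms that $\mathcal A$ annihilates and a term that has degree at most $D$ in $s$ on every cube $\{x(s,u')\}_s$. This suffices, because dilations do not change $s$.

Suppose that $0\in A$. Then $\ell_AH$ depends on only $D$ coordinates. Each remaining term $w_jx_jH$, with $j\notin A$, is linear in $x_j$ and is annihilated by $I-\lambda^{-1}T_j$.

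Suppose that $0\notin A$. Then $(\ell-w_0)H$ is positively homogeneous of degree one and is annihilated by $I-\lambda^{-1}T_0$. In the remaining term $w_0H$, the function $\operatorname{sgn}\ell_A$ is odd and depends on $m$ coordinates. Its expansion in $s$ therefore contains only monomials of odd degree at most $m$. Since $m$ is even, its degree is at most $m-1=D$.

(b) Suppose that $\ell$ is not tame at $u$. Let $t_a$ be the largest term, with $a\in A$, and let $t_b$ be the largest term outside $A$. Then $t_b>0$, and at some point satisfying (3),
$$|\ell_A(x)|\le|\ell(x)-\ell_A(x)|\le k\lambda^2t_b.$$
Dividing by $t_a$, we see that the numbers $\log(t_a/t_j)$, $j\in A\setminus\{a\}$, followed by $\log(t_a/t_b)$, form a point of the set $Z$ of Lemma 3, with $K=k\lambda^2$.

Now fix a possible triple $(A,a,b)$. Condition on one of the $m+1$ terms indexed by $A\cup\{b\}$, choosing $t_0$ if it is among them. The logarithms of the other $m$ terms have joint density at most $n^{-m}$. The ratios above are obtained from them by an affine map of determinant $\pm1$, so the point lies in $Z$ with probability at most $2G^m/(mn^m)$. There are $(k+1)m\binom km$ triples, and a union bound gives the claim. $\blacksquare$

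The next lemma shows that the rare scales, taken together, produce products of signs. For odd $p\ge3$, $z\in\mathbb R^p$ and $v=(v_2,\dots,v_p)\in\mathbb R^{p-1}$, define
$$\chi(z)=2^{-p}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\operatorname{sgn}\langle s,z\rangle,\qquad \chi_v(z)=\chi(z_1,e^{v_2}z_2,\dots,e^{v_p}z_p).$$
Let $\xi(v)=\chi_v(1,\dots,1)$. The function $\chi$ is odd in each coordinate and invariant under positive scaling of $z$. Hence $\chi_v(z)=0$ if some $z_j=0$, and otherwise
$$\chi_v(z)=\operatorname{sgn}(z_1\cdots z_p)\ \xi\Big(v+\big(\log|z_j/z_1|\big)_{j=2}^p\Big). \tag{4}$$

**Lemma 6.** *We have $|\xi|\le1$, the function $\xi$ is integrable, and $I_p:=\int\xi\ne0$. Consequently,*
$$\operatorname{sgn}(z_1\cdots z_p)=\frac1{I_p}\int_{\mathbb R^{p-1}}\chi_v(z)\,dv .$$

**Proof.** The bound $|\xi|\le1$ is clear. If $\chi(z)\ne0$, then flipping the sign of the smallest coordinate changes $\operatorname{sgn}\langle s,z\rangle$ for some $s$. Some signed sum of the other coordinates is then no larger in absolute value than the smallest one. Apply Lemma 3 with $m=p-1$ and $K=\lambda=1$, for each choice of the largest and smallest coordinate. It shows that $\{\xi\neq0\}$ has finite volume.

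Let $g$ be a standard Gaussian vector in $\mathbb R^p$, and put $\psi(z)=\mathbb E[g_1\cdots g_p\operatorname{sgn}\langle g,z\rangle]$. For a unit vector $\omega$,
$$\mathbb E\big[g_1\cdots g_p\,e^{t\langle g,\omega\rangle-t^2/2}\big]=t^p\omega_1\cdots\omega_p.$$
The exponential is the generating function of the Hermite polynomials $\mathrm{He}_q(\langle g,\omega\rangle)$. Expanding $\operatorname{sgn}$ in these polynomials gives
$$\psi(z)=\kappa_p\frac{z_1\cdots z_p}{|z|^p},\qquad \kappa_p=\mathbb E[\mathrm{He}_p(g_1)\operatorname{sgn}g_1]=\sqrt{2/\pi}\ \mathrm{He}_{p-1}(0).$$
Since $p$ is odd, $\kappa_p\ne0$. So $\psi$ has a fixed nonzero sign on the positive orthant.

On the other hand, averaging first over the signs of the $g_j$ gives
$$\psi(z)=\mathbb E\big[|g_1\cdots g_p|\,\chi(|g_1|z_1,\dots,|g_p|z_p)\big].$$
By (4) and Fubini's theorem,
$$\int\psi(1,e^{v_2},\dots,e^{v_p})\,dv=(\mathbb E|g_1|)^p\,I_p.$$
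Thus $I_p\ne0$, and the last claim follows from (4). $\blacksquare$

## 4 Zero Loss and the Number of Samples

We begin with the ReLU version of the usual circuit for a decision list.

**Proposition 7.** *Sequentially linearly separable data is interpolated by a ReLU network with two hidden layers of width $Q-1$.*

**Proof.** For $j=1,\dots,Q-1$, let
$$x^{(1)}_j=\sigma(h_j(x)/\gamma),\qquad x^{(2)}_j=\sigma\big(1-x^{(1)}_1-\dots-x^{(1)}_j\big).$$
On the class $j'$, the number $x^{(2)}_j$ equals $1$ if $j<j'$ and $0$ otherwise. So the output $y_1+\sum_jx^{(2)}_j(y_{j+1}-y_j)$ equals $y_{j'}$. $\blacksquare$

The second hidden layer cannot be dropped. We say that data is in *general position* if no $M+1$ of its points lie on a hyperplane.

**Proposition 8.** *Let $Q=3$, and let $N>M$ be even.*

*(a) Any data set in general position, separable or not, is interpolated by a shallow network of width at most $3N/M+9$.*

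*(b) There is sequentially linearly separable data in general position on which every shallow network with zero cost has width at least $(N-6)/(8M+10)$.*

Part (a) is Baum's construction, included for comparison. The proof is given in Section 7.

## 5 Margins and Approximate Degree

We now allow a positive cost and keep track of the margin. Let
$$\mathcal C^*(W,\gamma)=\sup_{\mathcal X_0}\ \inf_f\ \mathcal C[f],$$
where $\mathcal X_0$ ranges over data sets of all sizes satisfying Definition 1, and $f$ over shallow networks of width $W$.

**Theorem 9.** *Fix $Q$, the labels, an odd $D\ge1$ and $\varepsilon>0$. There are constants $c,C,\gamma_0>0$, independent of $M$, such that the following hold for $\gamma<\gamma_0$ and $n=\log\frac1\gamma$.*

*(a) If $W\ge Cn^{D-1}$, then $\mathcal C^*(W,\gamma)\le E_D+\varepsilon$.*

*(b) If $W\le cn^{D+1}$, then $\mathcal C^*(W,\gamma)\ge E_D-\varepsilon$.*

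We first prove the lower bound, with explicit constants and for any function of the signs.

**Proposition 10.** *Let $\varphi$ be any vector valued function on $\{\pm1\}^k$ with $|\varphi|\le Y$. Let $D$ be odd, $m=D+1\le k$, and $0<\delta\le\frac18$. Put*
$$\lambda=\frac{k+1}\delta,\qquad G=4m+\log(k\lambda^2),$$
*and let $n\ge2k\delta^{-1}\log\lambda$. There is a finite data set in $\{x\in\mathbb R^k: e^{-n}\le|x_j|\le1\text{ for all }j\}$, meeting every orthant and labeled by $\varphi(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_k)$, on which every shallow network of width*
$$W\le\frac{\delta}{2(k+1)\binom km}\Big(\frac nG\Big)^m$$
*satisfies $\sqrt{\mathcal C[f]}\ge\sqrt{E_D}-8\delta Y$.*

**Proof.** **The data.** Take $\pi$ from (2). Choose a distribution $\pi'\ge(1-\delta)\pi$ with positive rational values. Let $\tau=(\log\lambda)/J$ for a large integer $J$, and let $U=(\tau\mathbb Z\cap[0,n])^k$. The data consists of the points $x(s,u)$ with $u\in U$, each repeated in proportion to $\pi'(s)$.

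**Most scales are tame.** Given $f$, let $\Omega$ be the set of $u$ at which all its neurons are tame and $u_j\ge2\log\lambda$ for all $j$. By Lemma 5(b) and our assumptions on $W$ and $n$, this set has probability at least $1-2\delta$ under the uniform distribution on $[0,n]^k$.

We pass to the grid $U$. Tameness of one neuron is a Boolean combination of inequalities that are affine in $(e^{-u_1},\dots,e^{-u_k})$, and their number is bounded in terms of $k$. Hence $\Omega$ meets each axis-parallel line in a number of intervals bounded in terms of $k$ and $W$. Replace the uniform distribution by the grid in one coordinate at a time. The probability of $\Omega$ changes by $O(\tau)$, uniformly over the networks under consideration. We can therefore fix $J$, independently of $f$, so that $\Omega$ contains a fraction at least $1-3\delta$ of $U$.

**Conclusion of proof.** Let $\|\cdot\|$ be the root mean square over the data, and regard $\varphi$ as the label function. Lemma 5(a) and (2) give
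$$\|1_\Omega(\mathcal Af-\varphi)\|\ge\sqrt{(1-\delta)(1-3\delta)E_D}\ge(1-4\delta)\sqrt{E_D}.$$
Each dilation in the expansion of $\mathcal A$ maps the data points with $u\in\Omega$ injectively to data points of the same multiplicity. Hence
$$\|1_\Omega(\mathcal Af-f)\|\le\big((1+\lambda^{-1})^{k+1}-1\big)\|f\|\le2\delta\|f\|.$$
Since $\sqrt{E_D}\le Y$, we may assume that $\|f-\varphi\|\le Y$, so that $\|f\|\le2Y$. The triangle inequality now gives
$$\|f-\varphi\|\ge(1-4\delta)\sqrt{E_D}-4\delta Y\ge\sqrt{E_D}-8\delta Y.\qquad\blacksquare$$

**Proof of Theorem 9.** For (b), there is nothing to prove if $D\ge k$, since then $E_D=0$. Otherwise, apply Proposition 10 to the decision list $\varphi$ with a small $\delta$, and place the data in a coordinate subspace of $\mathbb R^M$. It satisfies Definition 1 with $h_j(x)=x_j$.

We turn to (a). Fix a data set with margin $\gamma$. All constants and error terms below are uniform in this choice.

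**Moving the hyperplanes.** The earlier classes may come arbitrarily close to $\{h_j=0\}$. By averaging over $\theta_j\in[-\gamma/2,\gamma/2]$, we can choose $\theta_j$ so that $z_j=h_j-\theta_j$ satisfies $|z_j|<\gamma^2$ on at most a fraction $2\gamma$ of the data.

Call a data point *regular* if $|z_j|\ge\gamma^2$ for all $j$. All but a fraction $2k\gamma$ of the points are regular. At a regular point, the label is $\varphi(s)$ with $s_j=\operatorname{sgn}z_j$. Moreover, the ratio of any two of $1,|z_1|,\dots,|z_k|$ is at most $2\gamma^{-2}\le e^{3n}$.

**One monomial.** Let $S\subset\{1,\dots,k\}$ with $2\le|S|\le D$. Let $z^S$ list the functions $z_j$, $j\in S$, together with the constant function $1$ if $|S|$ is even. Its length $p$ is odd, and $p\le D$ because $D$ is odd.

Draw $v^1,\dots,v^J$ independently and uniformly from $B=[-4n,4n]^{p-1}$, and put
$$F_S(x)=\frac{\operatorname{vol}B}{J\,I_p}\sum_{i=1}^J\chi_{v^i}(z^S(x)).$$
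Its mean is $I_p^{-1}\int_B\chi_v(z^S(x))\,dv$. By (4) and Lemma 6, at every data point,
$$|\mathbb EF_S(x)|\le\frac{\int|\xi|}{|I_p|},\qquad \operatorname{Var}F_S(x)\le\frac{(8n)^{p-1}}{J\,I_p^2}\int\xi^2 .$$
At a regular point, the translate of $B$ that appears in (4) contains $[-n,n]^{p-1}$. Since $\xi$ is integrable,
$$\mathbb EF_S(x)=\prod_{j\in S}s_j+o(1)\qquad\text{as }\gamma\to0.$$
We also set $F_\emptyset=1$ and $F_{\{j\}}=\operatorname{sgn}z_j$.

**Conclusion of proof.** Let $P(s)=\sum_{|S|\le D}P_S\prod_{j\in S}s_j$ attain $E_D$, and let $f=\sum_SP_SF_S$. By (1), $f$ agrees on the data with a shallow network of width $O(J)$.

The squared distance from $\mathbb Ef(x)$ to the label is at most $E_D+o(1)$ at regular points, and is bounded at the others. Adding the variance, we obtain
$$\mathbb E\,\mathcal C[f]\le E_D+o(1)+O(\gamma)+O(n^{D-1}/J).$$
Take $J$ to be a large constant multiple of $n^{D-1}$, rounded up. For small $\gamma$, some realization of $f$ has cost at most $E_D+\varepsilon$. $\blacksquare$

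Let $W_\varepsilon(\gamma)$ be the least $W$ such that $\mathcal C^*(W,\gamma)\le\varepsilon$.

**Corollary 11.** *If $D\ge3$ is odd and $E_D<\varepsilon<E_{D-2}$, then $W_\varepsilon(\gamma)=\Theta(n^{D-1})$ as $\gamma\to0$. In particular, for every fixed $0<\varepsilon<4^{1-Q}|y_Q-y_{Q-1}|^2$,*
$$W_\varepsilon(\gamma)=\Theta\Big(\big(\log\tfrac1\gamma\big)^{2\lfloor(Q-1)/2\rfloor}\Big).$$

**Proof.** For the first claim, apply Theorem 9(a) with $D$ and Theorem 9(b) with $D-2$.

The coefficient of $s_1\cdots s_k$ in $\varphi$ is $\pm2^{-k}(y_Q-y_{Q-1})$. If $\deg P<k$, this coefficient is the average of $(\varphi(s)-P(s))s_1\cdots s_k$. Hence $E_{k-1}\ge4^{-k}|y_Q-y_{Q-1}|^2$, and deleting the top monomial of $\varphi$ shows that equality holds. Since $E_k=0$, the second claim follows by taking $D$ to be the least odd integer with $D\ge k$. $\blacksquare$

For $Q=3$ and one-hot labels, this computation gives $E_1=1/8$, the value stated in the introduction. We do not determine the limiting cost within a transition, where $W$ is a constant multiple of an even power of $n$.

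## 6 Additional Remarks

We record two consequences, concerning the number of classes and the input dimension.

### 6.1 Many Classes

The tolerance in the second part of Corollary 11 decreases with $Q$. For a tolerance independent of $Q$, the exponent has order $\sqrt Q$.

**Corollary 12.** *Take one-hot labels and fix $0<\varepsilon<1/9$. There are $c,C>0$, depending only on $\varepsilon$, such that for every large $Q$ and all $\gamma$ small enough in terms of $Q$ and $\varepsilon$,*
$$n^{c\sqrt Q}\le W_\varepsilon(\gamma)\le n^{C\sqrt Q}.$$

**Proof.** The last coordinate of $\varphi$ is a conjunction of $k$ literals. Any polynomial within $1/3$ of it everywhere has degree $\Omega(\sqrt k)$ (Nisan and Szegedy, 1994). Thus $E_D>1/9$ for all $D$ below a constant multiple of $\sqrt k$, and Theorem 9(b) applies.

For the upper bound we use two facts about quantum query algorithms. First, the position of the minimum of a table of $k$ entries can be found, with any fixed error probability, using $O(\sqrt k)$ queries (Dürr and Høyer, 1996). Second, each output probability of an algorithm making $T$ queries to Boolean variables is a polynomial of degree at most $2T$ (Beals et al., 2001).

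Apply the first fact to the table whose $j$-th entry is $j$ if $s_j=1$ and $Q+j$ otherwise, and then query the position found. This determines the class with error probability at most $\sqrt\varepsilon/2$. The vector $P(s)$ of output probabilities has degree $O(\sqrt k)$ and satisfies $|P(s)-\varphi(s)|^2\le\varepsilon/2$. Now apply Theorem 9(a). $\blacksquare$

### 6.2 Depth Separation in High Dimension

The explicit constants in Proposition 10 allow the dimension to grow.

**Corollary 13.** *Fix $0<\delta<1/8$. For every large even $d$, there is a data set in $[-1,1]^d$, with all coordinates at least $d^{-O(d)}$ in absolute value and with labels $\operatorname{sgn}(x_1\cdots x_d)$, which has the following properties. It is interpolated by two hidden layers of width $2d$. Every shallow network of width at most $(\log d)^d$ has cost at least $(1-8\delta)^2$.*

**Proof.** The first hidden layer computes the $d$ signs by (1). Their product is a function of their sum, which takes $d+1$ values, so $d$ more neurons compute it.

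For the lower bound, use Proposition 10 with $k=m=d$, $\varphi(s)=s_1\cdots s_d$ and $n=2d\delta^{-1}\log\lambda$. Here $E_{d-1}=Y=1$. For large $d$ we have $G\le5d$, so $n/G\ge3\log d$, and the permitted width exceeds $(\log d)^d$. $\blacksquare$

The zero function has cost $1$, so these shallow networks barely improve on a constant. The proof of Proposition 10 also applies without the grid, and then gives an absolutely continuous distribution with compact support.

For one versus two hidden layers, Safran (2026, Theorem 3.1) separates width $O(d^4)$ from width $2^d/(2d)$. His target is $[0,1]$-valued and $1$-Lipschitz, the squared error is at least $1/24$, and the support has radius $2^{\Theta(d^3)}$. Rescaled to the same normalization, Corollary 13 separates width $2d$ from width $(\log d)^d$, with squared error arbitrarily close to the optimal $1/4$ and radius $2^{O(d\log d)}$. Safran's theorem also covers greater depths, which ours does not.

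## 7 Proof of Proposition 8

For (a), split each class into groups of at most $M$ points, using at most $N/M+3$ groups in total. By general position, each group lies on a hyperplane $\{h=0\}$ that contains no other data point. For small $\eta$, the function
$$\eta^{-1}\big(\sigma(h+\eta)-2\sigma(h)+\sigma(h-\eta)\big)$$
agrees on the data with the indicator of the group. Multiply these functions by the labels and add them. We now prove (b).

**The data.** Let $N=2r$, and write $x=(z,t)\in\mathbb R^{M-1}\times\mathbb R$. Choose $z_1,\dots,z_r$ of norm at most $\frac12$, no $M$ of them on a hyperplane of $\mathbb R^{M-1}$. Take the first coordinate of $z_\nu$ positive for even $\nu$ and negative for odd $\nu$.

For an affine function $a$ on $\mathbb R^{M-1}$, let $|a|$ be the Euclidean norm of its coefficients. By compactness, there is $\kappa\in(0,\frac12)$ such that, for every $a$,
$$|a(z_\nu)|\ge3\kappa|a|\quad\text{for all but at most }M-1\text{ indices }\nu. \tag{5}$$
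We also take $\kappa$ smaller than the absolute value of the first coordinate of every $z_\nu$.

Put $\epsilon_\nu=(\kappa/4)^\nu$. Choose points $x_\nu^\pm=(z_\nu^\pm,t_\nu^\pm)$ with
$$|z^\pm_\nu-z_\nu|<\kappa,\qquad \epsilon_\nu<\pm t_\nu^\pm<2\epsilon_\nu,$$
and with all $NM$ coordinates algebraically independent over $\mathbb Q$. Almost every choice in this open set has that property, and it implies general position.

For even $\nu$, put both points in class 1. For odd $\nu$, put $x_\nu^+$ in class 2 and $x_\nu^-$ in class 3. The first and last coordinate functions separate the classes sequentially.

**Most local pieces are constant.** Suppose that a network of width $W$ has zero cost. Composing with a linear functional, we obtain a scalar network $f$ that equals $1$ on class 2 and $0$ on the other classes. It has $R=W(M+2)+1$ parameters. To each data point $x$ attach the affine function
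$$L_x=c_0+\sum_{i:\ \ell_i(x)>0}c_i\ell_i,\qquad\text{so that}\quad L_x(x)=f(x)\in\{0,1\}.$$
If $L_x$ is not constant, then one coordinate of $x$ lies in the field generated by the parameters and the other coordinates of $x$. If this happens at $e$ points, then all $NM$ coordinates lie in a field generated by $R+NM-e$ numbers. Algebraic independence forces $e\le R$.

**Neurons must change their behavior often.** Define
$$\rho_i(\nu)=1[\ell_i(x_\nu^+)>0]-1[\ell_i(x_\nu^-)>0],\qquad\text{so that}\quad L_{x_\nu^+}-L_{x_\nu^-}=\sum_i\rho_i(\nu)c_i\ell_i .$$
When both affine functions on the left are constant, their difference is $1$ for odd $\nu$ and $0$ for even $\nu$. Hence, for at least $r-1-2R$ indices $\nu$, some neuron satisfies $\rho_i(\nu)\ne\rho_i(\nu+1)$.

**Each neuron changes rarely.** Write $\ell_i(z,t)=a(z)+\beta t$, and assume $\ell_i\ne0$. If $\epsilon_\nu|\beta|>2|a|$, then $\beta t$ determines the sign at both points $x_\nu^\pm$, and $\rho_i(\nu)=\operatorname{sgn}\beta$. If $\epsilon_\nu|\beta|<\kappa|a|$ and the inequality in (5) holds, then $a(z_\nu)$ determines the sign at both points, and $\rho_i(\nu)=0$.

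Since $\epsilon_{\nu+1}/\epsilon_\nu=\kappa/4$, at most one index lies between these two ranges. So, outside at most $M$ indices, $\rho_i$ agrees with a sequence that changes value at most once. It therefore changes value at most $2M+1$ times.

**Conclusion of proof.** We have shown that $r-1-2R\le(2M+1)W$. Substituting for $R$ gives $r-3\le(4M+5)W$, which is the claim. $\blacksquare$

## Appendix A. A Volume Estimate

We prove Lemma 3. The part of $Z$ with $g\le G$ has volume at most $\int_0^Gg^{m-1}\,dg=G^m/m$.

If $g>G$, then $Ke^{-g}\le\frac12$. Since $|a_1|\ge1$, the defining inequality forces $|a_j|e^{-g_j}\ge\frac1{2m}$ for some $j\ge2$. Fix this index, the numbers $a_1,\dots,a_m$, and all coordinates except $g_j$. Then $|a_j|e^{-g_j}$ is confined to an interval of length at most $2Ke^{-g}$ inside $[\frac1{2m},\infty)$. So $g_j$ is confined to an interval of length at most $4mKe^{-g}$.

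Summing over the choices, and using $4m^26^m\le e^{4m}$, the slice of $Z$ at height $g$ has volume at most
$$4m^26^mKe^{-g}g^{m-2}\le e^{G-g}g^{m-2}.$$
Since $G\ge2m$, we have $(g/G)^{m-2}\le e^{(g-G)/2}$. The integral over $g>G$ is therefore at most $2G^{m-2}\le G^m/m$. $\blacksquare$
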